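\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Efficient exact designs for non-linear regression functions of one stimulus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimal design theory assigns real weights to stimuli, while an experiment consists of a whole number of observations. For a general model with $p$ parameters, this restriction can cost the information of order $p^{3/2}$ observations. In this paper, we prove that it costs at most $6p$ observations when the gradient of the regression function is a Chebyshev system, as it is for any sum of Mitscherlich functions. The bound holds for every variance function and for all optimality criteria at once. It is a special case of a bound of optimal order for models with one stimulus. For Chebyshev systems we also prove that the best design with $n$ observations has a D-efficiency of at least $1-8p^2/n^2$. Designs with only $p$ stimuli always reach a D-efficiency of $52\%$, and no guarantee above $75\%$ holds for all $p$.
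\end{abstract}

\section{Introduction}

Many experiments in agronomy, pharmacology, and measurement system analysis vary a single stimulus $x$ and record a response $y$. A classical description of the mean is the Mitscherlich function $\mathbb{E}(y|x)=\beta_1+\beta_2x^{\beta_3}$ \cite{BL}. Logistic curves, rational functions, and sums of exponentials serve the same purpose, and the last two can have any number $p$ of parameters.

Optimal designs for such functions are usually computed as \textit{approximate} designs, in which each stimulus receives a real weight. There are two common ways to obtain an \textit{exact} design, which can be carried out with $n$ observations. One is to round the weights. The other is to search only among \textit{minimal} designs, which replicate $p$ stimuli equally often.

Rounding a design with $m$ stimuli costs the information of at most $m$ observations \cite{PR}, but $m$ may be as large as $p(p+1)/2$. In \cite{Yang,DM,YS}, smaller values of $m$ were obtained from Chebyshev conditions on the entries of the information matrix. These conditions involve products of the derivatives of the mean as well as the variance function, and they have to be checked model by model. Without such conditions, the method of \cite{ALSW} leads to a cost of order $\min\{\sqrt{np},p^{3/2}\}$.

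Heidari, Manju, IJzerman-Boon, and van den Heuvel \cite{HMIH} followed the second route. They constructed the best minimal design for the Mitscherlich function with responses from the exponential family, under inequalities on the link function. Their work leaves open what could be gained with more stimuli, and what happens for other link and regression functions. Their determinant is a product of two factors. One contains the response distribution, and the other is the square of a determinant that never changes sign.

Here we show that this sign property is enough to bound the cost of both routes, whatever the first factor is. More generally, we attach to a model with one stimulus an \textit{order} $r$, which counts sign changes and equals $p$ in the situation just described. Our main result is that the worst-case cost of rounding is proportional to $\sqrt{pr}$. To our knowledge, no bound linear in $p$ was available for general Chebyshev systems.

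Section 2 defines the model, its order, and the efficiency criteria. Section 3 states the results and applies them to several regression functions and distributions. Section 4 compares them with earlier bounds and extends them to several parameter values, and Section 5 discusses what remains open. The proofs are in the appendices.

\section{Statistical model}

Independent responses are observed at stimuli in a set $\mathcal{X}\subset\mathbb{R}$. Their distribution depends on $p$ parameters, which are fixed at a nominal value. We write the Fisher information matrix of one observation at $x$ as
\begin{equation}
I(x)=\sum_{l=1}^{k}f_l(x)f_l(x)^T,\qquad f_l:\mathcal{X}\to\mathbb{R}^p.\label{eq:info}
\end{equation}
The main example is a response from the exponential family with mean $\mu(x)$ and known dispersion. Then $k=1$ and
\begin{equation}
f(x)=\sqrt{\lambda(x)}\,h(x),\label{eq:glm}
\end{equation}
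with $h(x)$ the gradient of $\mu(x)$ with respect to the parameters and $\lambda(x)=1/\mathsf{VAR}(y|x)$.

\subsection{The order of a model}

Let $r_l$ be the smallest positive integer such that, for every $a\in\mathbb{R}^p$, the function $a^Tf_l$ has fewer than $r_l$ sign changes on $\mathcal{X}$. Zeros are ignored in this count. We call $r=r_1+\dots+r_k$ the \textit{order} of (\ref{eq:info}) and assume that it is finite. The order of (\ref{eq:glm}) does not depend on the positive function $\lambda$.

If the values of $f_l$ span a space of dimension $d$, then $a^Tf_l$ can be given alternating signs at $d$ stimuli, so $r_l\geq d$. Hence $r\geq p$ as soon as some design has a non-singular information matrix.

For $k=1$, put $\Delta(x_1,\dots,x_p)=\det(f(x_1),\dots,f(x_p))$. We speak of a \textit{Chebyshev model} if $\Delta$ is not identically zero and does not take both signs on $x_1<\dots<x_p$. By the theorem of Gantmacher and Krein on sign variation \cite[Chapter V]{GK}, a Chebyshev model has order $r=p$.

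\subsection{Efficiency criteria}

An approximate design $\xi$ puts positive weights $w_1,\dots,w_m$, with sum one, on stimuli $x_1<\dots<x_m$. Its information matrix is $M(\xi)=\sum_iw_iI(x_i)$. The design is exact of size $n$ if all $nw_i$ are integers. We write $A\succeq B$ if $A-B$ is non-negative definite, $|A|$ for the determinant, and $\|A\|$ for the Frobenius norm.

The D-efficiency of $\xi'$ with respect to $\xi$ is $(|M(\xi')|/|M(\xi)|)^{1/p}$. When we discuss minimal designs, we take $k=1$, $\mathcal{X}$ compact, and $f$ continuous, so that a D-optimal approximate design $\xi^{\mathrm{opt}}$ exists. With $\Delta_*=\max|\Delta|$, the D-efficiency of the best minimal design is
\begin{equation}
E=\left(\frac{\Delta_*^2}{p^p\,|M(\xi^{\mathrm{opt}})|}\right)^{1/p}.\label{eq:E}
\end{equation}

\textbf{Remark:} By the equivalence theorem \cite{Puk}, $\tr(M(\xi^{\mathrm{opt}})^{-1}I(x_i))=p$ at every stimulus of $\xi^{\mathrm{opt}}$. Any representation of $M(\xi^{\mathrm{opt}})$ as a non-negative combination of these $I(x_i)$ therefore has total weight one. Carath\'eodory's theorem for cones then gives a D-optimal design in which $m$ is at most the dimension of the span of the matrices $I(x)$. In particular, we may take $m\leq p(p+1)/2$.

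\section{Efficiency of exact designs}

The first two theorems concern rounding and are proved in Appendix B. The other two concern minimal designs and are proved in Appendix C.

\begin{thm}\label{th:round}
Let $\xi$ be an approximate design in a model with $p$ parameters and order $r$.

\textup{(a)} For every $n>6\sqrt{pr}$ there is an exact design $\xi_n$ of size $n$, using only stimuli of $\xi$, such that
\begin{equation}
nM(\xi_n)\succeq\left(n-6\sqrt{pr}\right)M(\xi).\label{eq:main}
\end{equation}

\textup{(b)} If $M(\xi)$ is non-singular, then for every $n$ there is an exact design of size $n$, using only stimuli of $\xi$, whose D-efficiency with respect to $\xi$ is at least $1-8pr/n^2$.
\end{thm}
\begin{proof}
See Appendix B.
\end{proof}

The loss in (\ref{eq:main}) does not depend on $n$, on the number of stimuli of $\xi$, or on the variance function. No smoothness is required. The proof is a construction, which fixes one integer at a time and solves a concave maximization problem after each step.

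\begin{cor}
In a Chebyshev model, for every $\xi$ and $n>6p$ there is one exact design $\xi_n$ of size $n$ such that
\[
\Psi(M(\xi_n))\geq(1-6p/n)\,\Psi(M(\xi))
\]
for every criterion $\Psi$ that is positively homogeneous and increasing with respect to $\succeq$.
\end{cor}
\begin{proof}
Apply $\Psi$ to both sides of (\ref{eq:main}) with $r=p$.
\end{proof}

The corollary covers the A-, D-, E-, and $c$-criteria and their versions for subsets of the parameters. For Chebyshev models both parts of Theorem \ref{th:round} have the best possible order. To see this, let $\mathcal{X}$ consist of $p$ stimuli and let $\xi$ be uniform. If $p$ divides $n+1$, some stimulus receives at most $(n+1)/p-1$ observations, so the loss in (\ref{eq:main}) is at least $p-1$. If $n/p$ is half an odd integer, the best D-efficiency is $[1-p^2/(4n^2)]^{1/2}$. The next theorem shows that the dependence of (\ref{eq:main}) on $r$ is optimal too.

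\begin{thm}\label{th:sharp}
Let $p\leq r\leq p^2$ be integers and let $t\geq r$. There is a model with $p$ parameters, $k=1$, and order at most $r$, and a design $\xi$, such that every exact design with $nM(\xi_n)\succeq tM(\xi)$ has size $n\geq t+\sqrt{pr}/60-1$.
\end{thm}
\begin{proof}
See Appendix B.
\end{proof}

Taking $r=p^2$ shows that a loss of order $p^{3/2}$ cannot be avoided in general models. Theorem \ref{th:round} is uninformative for $n=p$, which is the case that determines the efficiency of minimal designs. For this case we use the constant sign of $\Delta$ in a different way.

\begin{thm}\label{th:min}
In every Chebyshev model the best minimal design has D-efficiency
\begin{equation}
E\geq\frac1p\left(\frac{(2p)!}{2^p}\right)^{1/(2p)}>\frac{\sqrt2}{e}>0.52.\label{eq:min1}
\end{equation}
If some D-optimal design has $m$ stimuli, then also
\begin{equation}
E\geq\exp\{-0.287-0.06\,m/p\},\label{eq:min2}
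\end{equation}
which exceeds $0.66$ when $m\leq2p$.
\end{thm}
\begin{proof}
See Appendix C.
\end{proof}

Thus, in terms of the D-criterion, an experimenter who uses only $p$ stimuli never needs twice the optimal number of observations. Some loss is unavoidable, for any smooth regression function.

\begin{thm}\label{th:upper}
Let $p\geq2$ and let $h$ be continuous on $\mathcal{X}=[L,U]$. Assume that $h,h',\dots,h^{(p-1)}$ exist and are linearly independent at some interior point. For every $\eta>0$ there is a positive continuous function $\lambda$ such that model (\ref{eq:glm}) has $E\leq(3/4)^{(p-1)/p}+\eta$.
\end{thm}
\begin{proof}
See Appendix C.
\end{proof}

\subsection{Examples}

\textbf{\underline{Mitscherlich Function:}} The gradient spans the Chebyshev system $1$, $x^{\beta_3}$, $x^{\beta_3}\log x$. By Theorem \ref{th:upper}, there are normal responses with known variances $1/\lambda(x)$ for which no three-point design is more than $82.6\%$ efficient.

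For $p=3$ a direct argument improves (\ref{eq:min1}). Take $\xi^{\mathrm{opt}}$ with at most six stimuli, let $x$ have weight at least $1/6$, and draw $X$ and $X'$ independently from $\xi^{\mathrm{opt}}$. The Cauchy--Binet formula and the equivalence theorem give $\mathbb{E}\Delta(x,X,X')^2=6|M(\xi^{\mathrm{opt}})|$. The function $\Delta(x,\cdot,\cdot)$ is the determinant of a two-parameter model. Its mean square is therefore maximized by a design with at most three stimuli, and is at most $\frac23\Delta_*^2$ under every design. It also vanishes when $X=x$ or $X'=x$. Hence $6|M(\xi^{\mathrm{opt}})|\leq(\frac56)^2\frac23\Delta_*^2$, which means $E^3\geq12/25$. The worst-case efficiency of the best three-point design thus lies between $78.2\%$ and $82.6\%$.

\medskip\noindent
\textbf{\underline{Sums of Mitscherlich Functions:}} Let $\mu(x)=\beta_0+\sum_{j=1}^{J}\beta_jx^{\gamma_j}$ for $x\geq0$, with distinct positive exponents and $\beta_1,\dots,\beta_J\neq0$. As functions of $\log x$, the components of the gradient form a Chebyshev system of exponential polynomials \cite{KS}. Theorems \ref{th:round} and \ref{th:min} apply with $r=p=2J+1$, for every variance function. They also apply to a transformed mean $\psi(\mu(x))$ with $\psi'>0$, because this only changes $\lambda$. None of the inequalities on the link function in \cite{HMIH} is needed.

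\medskip\noindent
\textbf{\underline{Polynomial and Rational Functions:}} For generalized linear models with a polynomial predictor, and for the rational functions in \cite{DM}, $f(x)$ is a scalar multiple of $(1,x,\dots,x^{p-1})^T$ up to a fixed linear map. The matrices $I(x)$ then span at most $2p-1$ dimensions. By (\ref{eq:min2}) and Theorem \ref{th:upper}, the worst-case value of $E$ over all degrees and variance functions lies between $66\%$ and $75\%$.

\medskip\noindent
\textbf{\underline{Unknown Dispersion:}} Suppose that the $q$ parameters of the mean give a Chebyshev model and that the dispersion parameter is unknown. The information matrix is block diagonal, so the dispersion adds one term of order one to (\ref{eq:info}). Theorem \ref{th:round} holds with $r=p=q+1$. The information on the dispersion may depend on the mean in any way, whereas \cite{HMIH} required it to be constant.

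\medskip\noindent
\textbf{\underline{Heteroscedastic Gaussian Distribution:}} Let $y\sim N(\mu,\sigma^2\mu^{\alpha})$, with $\alpha$ known, $\sigma^2$ unknown, and $\mu>0$ a sum of Mitscherlich functions with $q$ parameters. The determinant formula of \cite{HMIH} does not cover this case. The information has the form (\ref{eq:info}) with
\[
f_1=\frac{1}{\sigma\mu^{\alpha/2}}\binom{h}{0},\qquad f_2=\frac{1}{\sqrt2\,\mu}\binom{\alpha h}{\mu/\sigma^2}.
\]
Since $\mu$ is a linear combination of the components of $h$, both terms have order at most $q$. Theorem \ref{th:round} holds with $p=q+1$ and $r\leq2q$.

\section{Relations to Earlier Work and Extensions}

We first compare the rounding bounds and the bounds for minimal designs with what was known, and we indicate the origin of the tools in the proofs. We then consider uncertainty about the parameters.

\subsection{Existing Rounding Bounds}

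Efficient rounding \cite{PR} gives $nM(\xi_n)\succeq(n-m)M(\xi)$. It has a loss of order $p$ when the support can first be reduced to order $p$ stimuli, as in the de la Garza phenomenon \cite{Yang,DM,YS}. Theorem \ref{th:round} shows that this consequence of the phenomenon holds in every Chebyshev model, also when no such reduction exists.

For arbitrary models with $k=1$, Allen-Zhu \textit{et al}.\ \cite{ALSW} obtained a loss of order $\sqrt{np}$. Applying their result only to the fractional parts of the numbers $nw_i$ gives order $p^{3/2}$. Lower bounds for the E-criterion are in \cite{NST}, and recent related results on discretization are in \cite{CDKU}. For the D- and A-criteria separately, an efficiency of $1-(p-1)/n$ can be reached in all these models \cite{MSTX,NST}. For Chebyshev models, Theorem \ref{th:round} reduces the sample size that suffices for efficiency $1-\varepsilon$ from order $\min\{p/\varepsilon^2,p^{3/2}/\varepsilon\}$ to $p/\varepsilon$ for all criteria together. For the D-criterion it gives order $p/\sqrt{\varepsilon}$ in place of $p/\varepsilon$.

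Our proof uses a barrier function to keep a matrix positive definite, an idea of Batson, Spielman, and Srivastava \cite{BSS}. It fixes coordinates one at a time, as Beck and Fiala did \cite{BF}, and it bounds the length of a spherical curve by Crofton's formula. These tools are linked by the re-optimization after each step. It gives all remaining stimuli the same trace, so that only their directions matter and the variance function drops out.

\subsection{Existing Bounds for Minimal Designs}

The lemma of Dvoretzky and Rogers \cite{DR} amounts to $E\geq(p!/p^p)^{1/p}$ for arbitrary models. Pe\l czy\'nski and Szarek \cite{PS} refined this to $E^p\geq(m/p)^p/\binom mp$ with $m=p(p+1)/2$, and they showed that the common limit $1/e$ cannot be improved. Theorem \ref{th:min} therefore separates Chebyshev models from general ones. Table \ref{tab:E} compares the bounds. For polynomials with one fixed continuous positive weight function, $E$ tends to one with the degree \cite{BBLW}. Theorem \ref{th:upper} shows that this convergence is not uniform in the weight function.

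\begin{table}[h]
\caption{Bounds on the worst-case D-efficiency of the best minimal design in Chebyshev models.\label{tab:E}}
\centering
\begin{tabular}{|c||c|c||c|}
\hline
$p$ & Lower bound of \cite{PS} & Lower bound (\ref{eq:min1}) & Upper bound\\
\hline\hline
3 & 73.7\% & 70.6\% & 82.5\%\\ \hline
4 & 65.7\% & 66.5\% & 80.6\%\\ \hline
5 & 60.5\% & 64.0\% & 79.4\%\\ \hline
10 & 49.4\% & 58.7\% & 77.2\%\\ \hline
$\infty$ & 36.8\% & 52.0\% & 75.0\%\\ \hline
\end{tabular}
\end{table}

Identity (\ref{eq:split}) in Appendix C is known for Vandermonde determinants from the superposition of random matrix ensembles \cite{Gun,FR}. The elimination of variables that leads to (\ref{eq:min2}) is Gurvits's capacity method \cite{Gur}, in the form developed in \cite{AO,SV}. We apply it to the square of the determinant, whose coefficients are controlled by (\ref{eq:split}).

\subsection{Several Parameter Values or Distributions}

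Suppose that one experiment has to serve $K$ Chebyshev models on $\mathcal{X}$, with $p_1,\dots,p_K$ parameters. They may differ in their nominal values, response distributions, or regression functions. An example is the pair of a straight line and a Mitscherlich function in a linearity study. Placing the $K$ information matrices in one block diagonal matrix gives a model (\ref{eq:info}) whose dimension and order are both $P=p_1+\dots+p_K$. By Theorem \ref{th:round}, a single exact design retains the fraction $1-6P/n$ of all $K$ information matrices of $\xi$. Compound, Bayesian, and maximin designs based on finitely many such models can be rounded in this way.

\section{Summary and Discussion}

We determined, up to a constant factor, how much information is lost in the worst case when an approximate design for one stimulus is replaced by an exact design. The answer is $\sqrt{pr}$ observations for $p\leq r\leq p^2$. In model (\ref{eq:glm}) it depends on the regression function only through a count of sign changes, and it does not depend on the response distribution. We did not optimize the constants. The loss $6p$ is smaller than the classical $p(p+1)/2$ only for $p\geq12$, so Theorem \ref{th:round} is mainly of interest for models with many parameters.

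For minimal designs we obtained a guarantee that is uniform over all Chebyshev models, but we did not find its exact value. We conjecture that the example in Theorem \ref{th:upper} is the worst one, so that $E\geq(3/4)^{(p-1)/p}$ in every Chebyshev model. We have not proved this even for $p=3$. It would also be useful to know the worst-case efficiency of minimal designs for the A-criterion, and the best constant in (\ref{eq:main}).

\section*{Appendix A}

This appendix contains the two lemmas behind Theorem \ref{th:round}. The first shows that many information matrices with equal trace must be almost linearly dependent.

\begin{lem}\label{lem:dep}
Let $x_1<\dots<x_s$ be stimuli and $T$ a matrix such that each $X_i=TI(x_i)T^T$ has trace one. There is a vector $\delta\in\mathbb{R}^s$ with $\max_i|\delta_i|=1$ and
\[
\Big\|\sum_i\delta_iX_i\Big\|\leq\varepsilon_s:=\min\{1,9r/s\}.
\]
\end{lem}
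\begin{proof}
For $s\leq9r$ a coordinate vector will do, since $\|X_i\|\leq\tr X_i=1$. Let $s>9r$ and $\theta=\pi r/s$.

Fix $l$, discard the zero vectors among $Tf_l(x_1),\dots,Tf_l(x_s)$, and normalize the others to unit vectors $v_{il}$. A uniformly random hyperplane through the origin separates two unit vectors with probability equal to their angle divided by $\pi$. It separates at most $r_l-1$ consecutive pairs. Hence the spherical polygon through the $v_{il}$ has length at most $\pi(r_l-1)$. Since $\pi/(2\theta)\geq1$, it can be cut into at most $\pi r_l/(2\theta)$ pieces of length at most $2\theta$. Summing over $l$ gives at most $s/2$ pieces.

If $c$ is the midpoint of a piece containing $v_{il}$, then $\|v_{il}v_{il}^T-cc^T\|\leq\sqrt2\,\theta$. Because its trace is one, $X_i$ is a convex combination of the matrices $v_{il}v_{il}^T$. We can therefore write $X_i=Z_i+R_i$, where $\|R_i\|\leq\sqrt2\,\theta$ and all $Z_i$ lie in the span of at most $s/2$ matrices $cc^T$.

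Let $\Pi$ be the orthogonal projection of $\mathbb{R}^s$ onto $\{\delta:\sum_i\delta_iZ_i=0\}$. Then $\tr\Pi\geq s/2$, so $\sum_j\Pi_{jj}^2\geq s/4$. Moreover,
\[
\sum_j\Big\|\sum_i\Pi_{ij}X_i\Big\|^2=\sum_j\Big\|\sum_i\Pi_{ij}R_i\Big\|^2\leq\sum_i\|R_i\|^2\leq2\theta^2s.
\]
Thus some $j$ with $\Pi_{jj}>0$ satisfies $\|\sum_i\Pi_{ij}X_i\|\leq\sqrt8\,\theta\,\Pi_{jj}$. Divide column $j$ of $\Pi$ by its largest absolute entry, and note that $\sqrt8\,\pi<9$.
\end{proof}

Now let $\xi$ have stimuli $x_1<\dots<x_m$ and a non-singular information matrix $M$. Fix $t\geq0$ and $0<\rho\leq2/3$. For $z\in[0,\infty)^m$ put
\[
A(z)=\sum_iz_iI(x_i)-tM,\qquad\Phi(z)=\log|A(z)|-\rho\sum_iz_i,
\]
with $\Phi(z)=-\infty$ unless $A(z)$ is positive definite. The function $\Phi$ is finite at $z=(t+1)w$, and the sets $\{\Phi\geq c\}$ are compact. All maxima below are therefore attained.

\begin{lem}\label{lem:round}
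There is a vector $\nu$ of non-negative integers with $\Phi(\nu)\geq\max\Phi-3\rho^2r$. It satisfies $\rho\sum_i\nu_i=b+py$ for numbers $b$ and $y$ with
\begin{equation}
0\leq b\leq\rho t,\qquad y>0,\qquad y-1-\log y\leq3\rho^2r/p.\label{eq:y}
\end{equation}
\end{lem}
\begin{proof}
We start with all coordinates free, and we fix one coordinate at an integer value in each step. Suppose that $s$ coordinates are free, and let $z$ maximize $\Phi$ over them. If one of them is an integer, we fix it without loss.

Otherwise all free coordinates are positive, so the corresponding partial derivatives of $\Phi$ vanish. With $A=A(z)$, this says that $X_i=\rho^{-1}A^{-1/2}I(x_i)A^{-1/2}$ has trace one for every free $i$. Take $\delta$ on the free coordinates from Lemma \ref{lem:dep}. A coordinate with $|\delta_i|=1$ is within $1/2$ of an integer. Move along $\delta$ or $-\delta$ towards that integer, stop as soon as any free coordinate is an integer, and fix that coordinate.

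The new point $z+\tau\delta$ is non-negative, and $|\tau|\leq1/2$. The matrix $Y=\tau\rho\sum_i\delta_iX_i$ satisfies $\|Y\|\leq\rho\varepsilon_s/2\leq1/3$ and $\tr Y=\tau\rho\sum_i\delta_i$. In particular, $A(z+\tau\delta)=A^{1/2}(\mathrm{Id}+Y)A^{1/2}$ is positive definite. Since $\log(1+v)\geq v-\frac23v^2$ for $|v|\leq1/3$, we obtain
\[
\Phi(z+\tau\delta)-\Phi(z)=\log|\mathrm{Id}+Y|-\tr Y\geq-\tfrac23\|Y\|^2\geq-\rho^2\varepsilon_s^2/6.
\]
The maximization in the next step does not decrease $\Phi$. Each value of $s$ occurs once, and
\[
\sum_{s\geq1}\varepsilon_s^2\leq\int_0^\infty\min\{1,9r/s\}^2\,ds=18r.
\]
After $m$ steps we have the required vector $\nu$.

Let $z^*$ be a global maximizer of $\Phi$ and $A_*=A(z^*)$. The first-order conditions are $\tr(A_*^{-1}I(x_i))\leq\rho$, with equality when $z_i^*>0$. Put $b=t\tr(A_*^{-1}M)$. Then $0\leq b\leq\rho t$ and $\rho\sum_iz_i^*=b+p$. Define $y$ by $\rho\sum_i\nu_i=b+py$. The same conditions give $0<\tr(A_*^{-1}A(\nu))\leq py$. By the inequality of arithmetic and geometric means, $|A(\nu)|\leq y^p|A_*|$. Therefore
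\[
-3\rho^2r\leq\Phi(\nu)-\Phi(z^*)\leq p\log y-p(y-1),
\]
which proves (\ref{eq:y}).
\end{proof}

\section*{Appendix B}

This appendix proves the two theorems on rounding.

\subsection*{Proof of Theorem \ref{th:round}}

(a) All vectors $f_l(x_i)$ lie in the range of $M=M(\xi)$. Passing to this range and to the stimuli of $\xi$ increases neither $p$ nor $r$. We may thus assume that $M$ is non-singular, so that $p\leq r$.

Apply Lemma \ref{lem:round} with $t=n-6\sqrt{pr}$ and $\rho=\frac23\sqrt{p/r}$. Then $y-1-\log y\leq4/3<3-\log4$, so $y<4$ and
\[
\sum_i\nu_i\leq t+4p/\rho=n.
\]
Since $\Phi(\nu)$ is finite, $\sum_i\nu_iI(x_i)\succeq tM$. Adding observations at any stimulus of $\xi$ until there are $n$ gives (\ref{eq:main}).

(b) The claim is trivial for $n<\frac32\sqrt{pr}$, because the bound is then negative. Otherwise apply Lemma \ref{lem:round} with $t=0$ and $\rho=p/n\leq2/3$. Now $b=0$, so $N=\sum_i\nu_i$ equals $ny$. We have $y-1-\log y\leq3pr/n^2\leq4/3$, and again $y<4$. On $(0,4]$ the inequality $y-1-\log y\geq(y-1)^2/6$ holds. Consequently $|N-n|\leq\sqrt{18pr}\leq5r$.

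We correct the size by one observation at a time. In a design with $N$ observations and total information $A$, the average of $\tr(A^{-1}I(x))$ over the observations is $p/N$. If $N<n$, we repeat an observation for which this trace is at least $\rho$. This multiplies $|A|$ by at least $1+\rho$. If $N>n$, we remove an observation for which it is at most $\rho$. This keeps $A$ positive definite and multiplies $|A|$ by at least $1-\rho$.

For $\rho\leq2/3$, both $\log(1+\rho)-\rho$ and $\log(1-\rho)+\rho$ are at least $-\rho^2$. So each correction lowers $\Phi$ by at most $\rho^2$, and the final design $\xi_n$ has $\Phi\geq\Phi(nw)-8\rho^2r$. This means that $\log|M(\xi_n)|\geq\log|M|-8p^2r/n^2$. The D-efficiency is at least $\exp\{-8pr/n^2\}\geq1-8pr/n^2$.

\subsection*{Proof of Theorem \ref{th:sharp}}

Let $d=\lfloor r/p\rfloor$ and $D=d(d+1)/2$. Let $v_1,\dots,v_D$ be the unit vectors $e_a$ and $(e_a+e_b)/\sqrt2$, $a<b$, in $\mathbb{R}^d$. We use the entries on and above the diagonal as coordinates for symmetric matrices. The linear map $S(z)=\sum_iz_iv_iv_i^T$ then multiplies volumes by $2^{-d(d-1)/2}$, and $\tr S(z)=\sum_iz_i$.

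The multivariate gamma integral \cite{Mui} gives
\[
\int_{A\succeq0}e^{-\tr A}\,dA=\pi^{d(d-1)/4}\prod_{j=1}^d\Gamma\left(\tfrac{j+1}2\right)\leq(\pi d)^{d(d-1)/4},
\]
where we used $\Gamma(\frac{j+1}2)\leq d^{(j-1)/2}$ for $j\leq d$. By homogeneity, the volume of $\{A\succeq0:\tr A\leq c\}$ is $c^D/D!$ times this integral. Since $D!\geq(D/e)^D$, the set $\{z:S(z)\succeq0,\ \sum_iz_i\leq c\}$ has volume at most $(2ec\sqrt{\pi d}/D)^D$. For $c=d^{3/2}/20$ this is less than one, so the set misses a coset of $\mathbb{Z}^D$. Hence there is a vector $z\in(0,1]^D$ such that
\begin{equation}
\nu\in\mathbb{Z}^D,\quad S(\nu)\succeq S(z)\quad\Longrightarrow\quad\sum_i(\nu_i-z_i)>d^{3/2}/20.\label{eq:block}
\end{equation}

Place a copy of the vectors $v_i$, with the masses $z_i$, in each of $\lfloor p/d\rfloor$ disjoint blocks of $d$ coordinates of $\mathbb{R}^p$. For each remaining coordinate, add its coordinate vector with mass one. This gives at most $p(d+1)/2\leq r$ vectors. Let them be the values of $f$ on a finite set $\mathcal{X}$, so that the order is at most $r$. We again write $z$ for the vector of all masses.

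We have $\lfloor p/d\rfloor\geq p/(2d)$ and $d\geq r/(2p)$. Applying (\ref{eq:block}) in each block, we see that every integer vector $\nu$ with $\sum_i(\nu_i-z_i)I(x_i)\succeq0$ satisfies
\[
\sum_i(\nu_i-z_i)\geq p\sqrt d/40\geq\sqrt{pr}/60.
\]
Finally, add the mass $\sigma=t-\sum_iz_i\geq0$ to the first stimulus, and divide all masses by $t$ to obtain $\xi$. If $nM(\xi_n)\succeq tM(\xi)$, then subtracting $\lfloor\sigma\rfloor$ from the first count of $\xi_n$ gives such a vector $\nu$. Thus $n\geq t-1+\sqrt{pr}/60$.

\section*{Appendix C}

This appendix proves the two theorems on minimal designs. Note that $E$ does not change when $f$ is multiplied by an invertible matrix.

\subsection*{Proof of Theorem \ref{th:min}}

We may assume that $\Delta\geq0$ on increasing arguments and that $\Delta_*=1$. Let $x_1\leq\dots\leq x_{2p}$ be stimuli. For a set $J$ of $p$ indices, let $\Delta_J$ be the determinant of the corresponding stimuli in increasing order. We claim that
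\begin{equation}
\sum_{J}\Delta_J\Delta_{J^c}=2^p\,\Delta_{\{1,3,\dots,2p-1\}}\,\Delta_{\{2,4,\dots,2p\}}\leq2^p.\label{eq:split}
\end{equation}
Consider the $2p\times2p$ matrix with rows $(f(x_j)^T,(-1)^jf(x_j)^T)$. In the Laplace expansion along the first $p$ columns, the term $\Delta_J\Delta_{J^c}$ has sign
\[
(-1)^{p(p+1)/2+\sum_{j\in J}j}\,(-1)^{\sum_{j\notin J}j},
\]
which does not depend on $J$. So the absolute determinant is the left-hand side of (\ref{eq:split}). Replacing the two blocks of columns by their sum and difference multiplies it by $2^p$. The rows become $(2f(x_j)^T,0)$ for even $j$ and $(0,2f(x_j)^T)$ for odd $j$, and (\ref{eq:split}) follows.

\medskip\noindent\textit{Bound (\ref{eq:min1}).}
Draw $X_1,\dots,X_{2p}$ independently from $\xi^{\mathrm{opt}}$, and write $\Delta=\Delta(X_1,\dots,X_p)$ and $M=M(\xi^{\mathrm{opt}})$. Apply (\ref{eq:split}) to the ordered sample. Its left-hand side is the sum, over all ways of splitting the sample into two halves, of the product of the absolute determinants. Taking expectations gives $\binom{2p}p(\mathbb{E}|\Delta|)^2\leq2^p$. By the Cauchy--Binet formula and $|\Delta|\leq1$,
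\[
|M|=\frac{\mathbb{E}\Delta^2}{p!}\leq\frac{\mathbb{E}|\Delta|}{p!}\leq\left(\frac{2^p}{(2p)!}\right)^{1/2}.
\]
Substituting this in (\ref{eq:E}) and using $(2p)!>(2p/e)^{2p}$ proves (\ref{eq:min1}).

\medskip\noindent\textit{Bound (\ref{eq:min2}).}
Let $\xi^{\mathrm{opt}}$ have stimuli $x_1<\dots<x_m$ and weights $w_i$, and put $u_i=pw_i$. Define
\[
G(z)=\Big|\sum_iz_iI(x_i)\Big|=\sum_{J}\Delta_J^2\prod_{i\in J}z_i,
\]
so that $E^p=1/G(u)$. By the equivalence theorem, $u_i=w_if(x_i)^TM^{-1}f(x_i)\leq1$. This number is also the derivative of $\log G$ with respect to $\log z_i$ at $z=u$. Since $\log G$ is convex in $(\log z_1,\dots,\log z_m)$,
\begin{equation}
G(z)^2\geq G(u)^2\prod_i(z_i/u_i)^{2u_i}\qquad\text{for all }z\in(0,\infty)^m.\label{eq:cap}
\end{equation}

Consider a monomial of $G^2$ in which $2j$ variables have exponent one and $p-j$ have exponent two. Apply (\ref{eq:split}) to its $2p$ stimuli, listed with multiplicity. Each ordered pair of terms of $G$ that produces the monomial corresponds to $2^{p-j}$ splittings. Since $\Delta_J^2\leq\Delta_J$, the coefficient of the monomial is at most $2^j$.

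We next need an inequality in one variable. For $Q(z)=a_0+a_1z+a_2z^2$ and a number $0<u\leq1$, define
\[
T_uQ=\begin{cases}(1-2u)a_0+2u\,a_1/\sqrt2,&u\leq1/2,\\(2-2u)\,a_1/\sqrt2+(2u-1)a_2,&u>1/2,\end{cases}
\]
and $\chi(u)=-(1-u)\log(1-u)-\frac12\min\{u,1-u\}\log2$. If $Q$ has non-negative coefficients and no non-real zeros, then
\begin{equation}
Q(z)\geq c\,(z/u)^{2u}\ \text{ for all }z>0\quad\Longrightarrow\quad T_uQ\geq c\,e^{-2\chi(u)}.\label{eq:one}
\end{equation}
For $u=1$ this follows by letting $z\to\infty$. For $u<1$, write $Q$ as a product of two factors of degree at most one with non-negative coefficients. By increasing these coefficients slightly, we may assume that all $a_j$ are positive. Recall that $a_1^2\geq4a_0a_2$.

For $u\leq1/2$, use $Q(z)\leq a_0(1+a_1z/(2a_0))^2$ at $z=2a_0u/(a_1(1-u))$. For $u>1/2$, use $Q(z)\leq a_2(z+a_1/(2a_2))^2$ at $z=a_1u/(2a_2(1-u))$. The two choices give, respectively,
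\[
a_0^{1-2u}a_1^{2u}\geq c\,(1-u)^{2-2u}\,4^{u},\qquad a_1^{2-2u}a_2^{2u-1}\geq c\,(1-u)^{2-2u}\,4^{1-u}.
\]
The weighted inequality of arithmetic and geometric means now proves (\ref{eq:one}).

A polynomial is called stable if it does not vanish when all variables have positive imaginary part. We use the following standard facts \cite{Wag}. A non-zero polynomial $|\sum_iz_iA_i|$ with all $A_i\succeq0$ is stable, and so is its square. Applying $a+b\,\partial/\partial z_i$ with real $a$ and $b$ to a stable polynomial, or substituting a real number for a variable, gives a stable polynomial or zero. A real stable polynomial in one variable has no non-real zeros.

Apply $T_{u_1},\dots,T_{u_m}$ to $G^2$, in the variables $z_1,\dots,z_m$ successively. Each $T_u$ is a composition of the operations just listed, and it preserves non-negativity of the coefficients. Starting from (\ref{eq:cap}), we can therefore use (\ref{eq:one}) in each step, for all positive values of the remaining variables. The resulting number is at least $G(u)^2\exp\{-2\sum_i\chi(u_i)\}$. It is also a convex combination of coefficients of $G^2$, each divided by $\sqrt2$ for every variable with exponent one. So it is at most one, and
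\[
-p\log E=\log G(u)\leq\sum_i\chi(u_i).
\]

It remains to bound $\chi$ by a linear function. For $v>0$ we have $-(1-u)\log(1-u)\leq v-(1-u)(1+\log v)$. Take $v=\log2$ when $u\leq1/2$ and $v=\frac12\log2$ when $u>1/2$. In both cases
\[
\chi(u)\leq\tfrac12\log2-(1-u)\left(1+\log\log2-\tfrac12\log2\right)\leq0.06+0.287\,u.
\]
Since $\sum_iu_i=p$, this proves (\ref{eq:min2}).

\subsection*{Proof of Theorem \ref{th:upper}}

Let $e_0,\dots,e_{p-1}$ be the coordinate vectors, and let $\mathcal{F}$ consist of the $2p-1$ vectors $e_j$ and $e_j+e_{j+1}$. These are $0$--$1$ vectors with consecutive ones, so any $p$ of them have determinant $0$ or $\pm1$. Give mass $1/3$ to $e_1,\dots,e_{p-2}$ and mass $2/3$ to the other $p+1$ vectors. The total mass is $p$. The weighted sum of the matrices $vv^T$, $v\in\mathcal{F}$, is tridiagonal, with diagonal $(\frac43,\frac53,\dots,\frac53,\frac43)$ and off-diagonal entries $\frac23$. Its pivots are $\frac43,\dots,\frac43,1$, so its determinant is $(4/3)^{p-1}$.

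We now approximate $\mathcal{F}$ within the given model. Let $x_0$ be the interior point in the theorem. By Taylor's formula, an invertible linear image of $h(x_0+\delta z)$ converges to $(z^j)_{j=0}^{p-1}$ as $\delta\to0$, where the linear map depends only on $\delta$. Take $z=q^i$ for $i=0,\dots,2p-2$, and multiply coordinate $j$ by $q^{-j^2}$. Coordinate $j$ of the $i$th limit vector becomes $q^{i^2/4-(j-i/2)^2}$. After division by its largest coordinate, this vector converges as $q\to\infty$ to $e_j$ if $i=2j$, and to $e_j+e_{j+1}$ if $i=2j+1$. Choosing first $q$ large and then $\delta$ small, we find stimuli $x_i$, numbers $\lambda_i>0$, and an invertible matrix $T$ such that the vectors $\sqrt{\lambda_i}\,Th(x_i)$ are arbitrarily close to those of $\mathcal{F}$.

Choose a positive continuous function $\lambda$ that equals $\lambda_i$ at $x_i$, is at most $\lambda_i$ in a small neighbourhood of $x_i$, and is sufficiently small outside these neighbourhoods. Every vector $Tf(x)$ is then arbitrarily close to $cv$ for some $v\in\mathcal{F}$ and $c\in[0,1]$. For the model $Tf$ we obtain $\Delta_*\leq1+o(1)$. The masses above, divided by $p$, form a design $\xi$ with $p^p|M(\xi)|=(4/3)^{p-1}+o(1)$. The theorem now follows from (\ref{eq:E}).

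\end{document}
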